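# Passive Fixturing: How Much Grasp Quality Can Linear Springs Deliver?

Claude

*Autonomous unpublished manuscript*

**Abstract** A delicate object can be held gently by spreading the load over many contacts. The Ferrari–Canny metric $Q_\infty$ measures the benefit, but it assumes that the forces are re-optimized for every disturbance. In a fixture they are set by elasticity. We ask how much of $Q_\infty$ survives when displacements are small and each contact is a linear spring whose stiffness and preload are chosen once. For frictionless contacts in a Euclidean wrench space of dimension $d\ge3$, we show that springs can deliver any radius below $Q_\infty/(d-1)$, whatever the number of contacts and the dead load. Over arbitrary contact wrenches, this constant is best possible. For frictionless point contacts, the worst loss factor is exactly 2 in the plane and lies between 4 and 5 in space. With friction and freely chosen contact stiffness matrices, a factor $d$ suffices. With no dead load, letting frictionless contacts open gives a factor $1.62\sqrt d$, which is the right order, whereas affine force controllers can still lose $d-1$. Finally, if the dead load uses at most a fraction $\lambda$ of the capacity, the worst loss of a frictionless fixture that must serve all norms at once is $\Theta(\min\{d,\sqrt{d/(1-\lambda)}\})$.

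## 1 Introduction

Schulman, Goldberg and Abbeel [16] proposed holding fragile objects with tens of contacts, and gave algorithms for selecting them. Their main objective is the metric $Q_\infty$ of [6]: the radius of the largest ball of disturbances that can be balanced without any contact exceeding its force limit. A constant *dead load*, such as gravity, shifts the center of this ball.

A fixture with so many contacts is highly statically indeterminate. The metric certifies that acceptable forces exist, but the fixture does not search for them. The object moves slightly, and each contact responds to its own compression. The resulting forces can be far from optimal. With identical springs, the loss can grow like the square root of the number of contacts (Section 3).

A designer can, however, choose the stiffness and preload of each contact. We ask what fraction of $Q_\infty$ the best choice delivers. Our answers depend on the dimension $d$ of wrench space, which is 3 for planar objects and 6 for spatial ones, and not on the number of contacts:

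- For Euclidean balls of disturbances and any convex friction model, springs come arbitrarily close to the best controller whose forces are affine in the disturbance.
- For frictionless contacts, Euclidean balls and $d\ge3$, the worst loss over arbitrary contact wrenches and dead loads is exactly $d-1$. Planar point contacts approach 2, and spatial point contacts can approach 4.
- With any convex friction model, one fixture loses at most $d$ in every norm simultaneously.
- For frictionless contacts that may open, we find the worst simultaneous loss for every $d$ and every bound on the dead load, up to absolute constants. With no dead load, it is below 4 for spatial objects.

## 2 Related Work

Compliance is the usual way to resolve indeterminate grasp forces [3]. Lin et al. [13] base a quality measure on stiffness, and Prattichizzo et al. [14] give robustness measures for a given compliance, one of which lets contacts break. Haas-Heger et al. [10] stress that Ferrari–Canny quality presumes active force control. They compute the passive response of a given grasp, and [9] also optimizes the actuator commands. Elmackias et al. [5] study worst-case loads under ideal force control. We know of no earlier worst-case comparison between $Q_\infty$ and the best choice of unilateral springs. In structural terms, we compare a plastic limit load [8] with the best elastic limit load.

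Affine force rules are an instance of the affine decision rules of robust optimization [1]. Bertsimas and Goyal [2] bound their cost in covering problems. Similar rules certify that one zonotope contains another [15], and Kulmburg et al. [11] bound the error of such certificates. Their bounds enlarge the outer set about its own center, which raises the force limits and lets contacts pull. We keep the limits fixed and shrink the disturbances about an arbitrary dead load.

The closest mathematical result is due to Lewis [12]. His change of density gives a factor $\sqrt d$ for contacts that can push and pull equally, with no dead load, so that case is classical. We borrow his method of maximizing a determinant. For unilateral contacts, no affine rule achieves order $\sqrt d$ (Proposition 3), and our construction is nonlinear. Our general lower bound adapts Rayleigh's monotonicity law [4] and Foster's trace identity [7] to contacts that open and close.

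## 3 Background: Quality Metrics and Spring Fixtures

Contact $i\in\{1,\dots,k\}$ can tolerate the wrenches in a compact convex set $W_i\subset\mathbb R^d$ containing $0$. Let $Z=\sum_iW_i$. By a *load* we mean the total wrench that the contacts must supply. Throughout, the dead load $c$ lies in the interior of $Z$. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. Any ellipsoidal norm, including the one proposed in [16], reduces to this one by a change of coordinates. Define

$$Q_\infty=\max\{r: c+rB\subseteq Z\},\qquad T=(Z-c)\cap(c-Z).\tag1$$

The set $T$ is the largest symmetric set of disturbances that an ideal controller can resist. A fixture that holds $c+T/C$ therefore loses at most a factor $C$ in every norm.

**Frictionless contacts.** Here $W_i$ is the segment $[0,w_i]$, where $w_i\ne0$ is the wrench at that contact's force limit. A *spring fixture* consists of preloads $p_i\in\mathbb R$ and stiffnesses $\kappa_i\ge0$. A small displacement $u\in\mathbb R^d$ produces the forces and load

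$$f_i(u)=(p_i+\kappa_iw_i^Tu)^+,\qquad R(u)=\sum_if_i(u)w_i.\tag2$$

A negative preload is a gap, and zero stiffness is a constant-force clamp. Scaling up all stiffnesses makes the displacements as small as we like without changing the forces.

The map $R$ is the gradient of a convex energy $\Phi$. The load determines the forces: if $R(u)=R(u')$, then the nonnegative terms $(f_i(u)-f_i(u'))\,w_i^T(u-u')$ sum to zero, which gives $f_i(u)=f_i(u')$. The fixture *holds* a load $\ell$ if $R(u)=\ell$ for some $u$ with all $f_i(u)\le1$. Our object of study is

$$Q_{\rm spr}=\sup\{r:\text{some spring fixture holds every load in }c+rB\}.\tag3$$

**Contacts with friction.** In a *linear fixture*, contact $i$ sticks and supplies the wrench $\pi_i+K_iu$. Here $\pi_i\in W_i$, and $K_i$ is symmetric positive semidefinite with range in the span of $W_i$. The matrix may couple normal and tangential directions. The fixture holds $\ell$ if, for some $u$, these wrenches sum to $\ell$ and lie in their sets $W_i$. Without friction, this is a spring fixture in which the positive part in (2) is never needed.

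**Two first examples.** Let $d=1$ and $c=0$. Take one wrench $\sqrt m$, $m$ wrenches equal to $1$, and the negatives of all of them. Then $Q_\infty=m+\sqrt m$. Identical springs with no preload hold only loads up to $2\sqrt m$, so the design matters.

For the metric $Q_1$, which limits the total force, the question is easy. Take $\kappa_i=1$ and $p_i=-L$. By the Lagrange conditions, the forces minimize $\sum_i(Lf_i+f_i^2/2)$ among all nonnegative forces producing the load. If total force 1 suffices, the springs use at most $1+1/(2L)$. Thus nothing is lost as $L\to\infty$.

## 4 Springs and Affine Force Rules

An *affine rule* is a family of vectors $\pi_i$ and $d\times d$ matrices $A_i$ with

$$\pi_i+A_iB\subseteq W_i,\qquad\sum_i\pi_i=c.\tag4$$

Its *matrix* is $A=\sum_iA_i$. For $|z|\le1$, the rule meets the load $c+Az$ by commanding $\pi_i+A_iz$ at contact $i$. The rules form a compact convex set. Let $Q_{\rm aff}$ be the largest $r$ for which some rule has matrix $rI$.

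In the frictionless case, a rule has the form

$$\pi_i=p_iw_i,\qquad A_i=w_ib_i^T,\qquad |b_i|\le\gamma(p_i):=\min\{p_i,1-p_i\}.\tag5$$

Hence $Q_{\rm aff}$ is the value of a second-order cone program, with no sampling of the sphere.

An affine controller sees the whole disturbance, while a spring feels only its own deformation. This restriction costs nothing.

**Proposition 1.** *For any sets $W_i$ and any $0<r<Q_{\rm aff}$, some linear fixture holds $c+rB$.*

Our first main result compares affine rules with ideal control.

**Proposition 2.** *For frictionless contacts and $d\ge3$,*

$$Q_{\rm spr}\ \ge\ Q_{\rm aff}\ \ge\ \frac{Q_\infty}{d-1}.\tag6$$

**Proposition 3.** *For every $d\ge3$ and $\delta>0$, there are frictionless examples of the following kinds.*

*(a) $Q_\infty\ge(d-1-\delta)Q_{\rm spr}$. For $d=3$, the wrenches are those of planar point contacts.*

*(b) For $d=6$, the wrenches are those of spatial point contacts, and $Q_\infty\ge(4-\delta)Q_{\rm spr}$.*

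*(c) $c=0$ and $Q_\infty\ge(d-1-\delta)Q_{\rm aff}$.*

All proofs are in the appendix. For $d=3$, example (a) has the statics of a round table with many legs on its rim, loaded almost to capacity. An ideal controller resists a moment by relieving a single leg. Springs must spread the relief linearly around the rim, which halves the moment arm. This is the calculation behind the kern of a thin ring in strength of materials. Proposition 2 says that no frictionless planar fixture is worse.

Part (a) rules out every choice of stiffnesses, preloads and gaps. Conversely, Proposition 2 applies to any frictionless contacts selected by the algorithms of [16], and turns their quality into a guarantee for a passive device.

## 5 One Fixture for Every Norm

Wrench space has no preferred norm, so it is useful to have a design that does not depend on one.

**Proposition 4.** *For any sets $W_i$, some linear fixture holds $c+T/d$.*

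By Proposition 3(c), linear fixtures can lose nearly this much even with no dead load. Our second main result shows that letting contacts open changes the order of the loss. Let $\varphi=(1+\sqrt5)/2$.

**Proposition 5.** *Suppose the contacts are frictionless and $c\in\lambda Z$, where $0\le\lambda<1$. Then some spring fixture holds $c+T/C$, with*

$$C=\sqrt d\left(\varphi+\sqrt{\frac{8\lambda}{1-\lambda}}\right).\tag7$$

For $c=0$ and $d=6$, this gives $C<3.97$. The design has two steps.

1. Among rules (5) with all $p_i\le(1+\lambda)/2$, maximize $\det A$.
2. Use the resulting preloads $p_i$, and set $\kappa_i=(1-p_i)/|A^{-1}w_i|$.

A common rotation of the $b_i$ makes $A$ symmetric, so the first step is a convex log-determinant program. The second step makes each lightly preloaded contact stiffer than an affine rule would permit. Such a contact can use its full capacity under compression, and it opens when the object moves away.

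## 6 Limits of Spring Fixtures

One might hope to do much better by using gaps, so that stiff contacts take over as soft ones near their limits. The next inequality bounds every such design.

**Proposition 6.** *Let $\|\cdot\|$ be any norm. Suppose a frictionless spring fixture holds $c+x$ whenever $\|x\|\le r$, and let $f_i^0$ be its forces under $c$. Then*

$$r\le\frac1d\sum_i(1-f_i^0)\,\|w_i\|.\tag8$$

Let $C(d,\lambda)$ be the infimum of the numbers $C$ with this property: for all frictionless contacts in $\mathbb R^d$ and all dead loads $c\in\lambda Z$, some spring fixture holds $c+T/C$.

**Proposition 7.** *For $d\ge2$ and $0\le\lambda<1$,*

$$\frac18\min\left\{d,\sqrt{\frac d{1-\lambda}}\right\}\le C(d,\lambda)\le4\min\left\{d,\sqrt{\frac d{1-\lambda}}\right\}.\tag9$$

*For $c=0$, the supremum of $Q_\infty/Q_{\rm spr}$ over frictionless contacts lies between $\sqrt{d/8}$ and $\varphi\sqrt d$.*

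## 7 Conclusions

Well-chosen springs deliver a fraction of $Q_\infty$ that does not decay as contacts are added. The two force constraints play different roles. A spring enforces $f_i\ge0$ by opening, but has no comparable way to enforce $f_i\le1$. This accounts for the change in the worst frictionless loss from order $\sqrt d$ under light loads to $d-1$ under heavy ones.

Our model is first order, and our lower bounds do not apply to clamps that yield at their force limit. We have not determined the exact constant for frictionless spatial point contacts, which lies in $[4,5]$, or for general convex friction sets, which lies in $[d-1,d]$ for linear fixtures.

## Appendix

We write $\|N\|_*$ for the sum of the singular values of a square matrix $N$. It equals the maximum of $\operatorname{tr}(NU)$ over orthogonal $U$. It equals $\operatorname{tr}N$ only when $N$ is symmetric positive semidefinite.

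### Proof of Proposition 1

Take a rule with matrix $Q_{\rm aff}I$. For a $d\times d$ matrix $M$, set $N_i=A_i^TM$ and

$$\psi(M)=\sum_i\operatorname{tr}\big[(I+N_iN_i^T)^{1/2}\big]-r\operatorname{tr}M.$$

This function is smooth, and

$$\psi(M)\ge\sum_i\|N_i\|_*-r\|M\|_*\ge(Q_{\rm aff}-r)\|M\|_*.$$

It therefore has a minimizer $M$. At this point put $S_i=(I+N_iN_i^T)^{-1/2}$ and $K_i=A_iS_iA_i^T$. Each $K_i$ is positive semidefinite, with range in the span of $W_i$. Since the gradient of $\psi$ vanishes, $\sum_iK_iM=rI$.

Use the preloads $\pi_i$ and the stiffnesses $K_i$. For $|z|\le1$, the displacement $u=Mz$ produces the load $c+rz$. The matrix $S_iN_i$ has operator norm below 1, so

$$\pi_i+K_iu=\pi_i+A_i(S_iN_iz)\in W_i.\qquad\square$$

### Proof of Proposition 2

The first inequality in (6) follows from Proposition 1. For the second, put $n=d-1\ge2$.

**Lemma.** *For each unit vector $e$ and each $s\ge0$, there are bounded random vectors $X,\xi\in\mathbb R^d$ with*

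$$|\xi|=1,\qquad\mathbb EX=se,\qquad\mathbb EX\xi^T=I/n,$$

$$\mathbb E|X^Tz|\le\max\{s|e^Tz|,|z|\}\quad\text{for all }z.\tag{10}$$

*Proof.* First let $s\ge1$. Let $\theta$ be uniform on the unit sphere of $e^\perp$, define $\beta>0$ by $\beta^{-2}=1-(ns)^{-2}$, and set

$$X=se+\beta\theta,\qquad\xi=\frac e{ns}+\frac\theta\beta.$$

The three identities follow from $\mathbb E\theta=0$ and $\mathbb E\theta\theta^T=(I-ee^T)/n$.

Write $z=ae+z'$ with $z'\perp e$. If $\beta|z'|\le s|a|$, then $X^Tz$ does not change sign, so $\mathbb E|X^Tz|=s|a|$. Otherwise scale $z$ so that $|z'|=1$, and put $t=s|a|/\beta<1$ and $g=\mathbb E|t+\theta^Tz'|$. Then

$$\mathbb E|X^Tz|=\beta g,\qquad\frac{|z|^2}{\beta^2}=1+\frac{t^2-n^{-2}}{s^2}.$$

By symmetry, $g=\mathbb E\max\{t,|\theta^Tz'|\}\le1$. This proves (10) when $t\ge1/n$. When $t<1/n$, Cauchy–Schwarz gives

$$g^2\le t^2+\frac1n\le1+t^2-\frac1{n^2}\le\frac{|z|^2}{\beta^2}.$$

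For $s<1$, take the pair for $s=1$ and multiply both vectors by the same independent random sign of mean $s$. $\square$

Let $\mathcal A$ be the compact convex set of pairs $(\sum_ip_iw_i,\ \sum_iw_ib_i^T)$ with $|b_i|\le\gamma(p_i)$. We must show that it contains $(c,Q_\infty I/n)$. Maximizing first over $b_i$ and then over $p_i\in\{0,\frac12,1\}$ gives its support function:

$$h_{\mathcal A}(v,M)=\frac12\sum_i\Big(v^Tw_i+\max\{|v^Tw_i|,|M^Tw_i|\}\Big).$$

It suffices to prove $h_{\mathcal A}(v,M)\ge v^Tc+Q_\infty\operatorname{tr}M/n$. By continuity we may assume that $M$ is invertible. Write $v=sMe$, and apply the lemma with $z=M^Tw_i$. This gives

$$h_{\mathcal A}(v,M)\ge\mathbb E\sum_i(w_i^TMX)^+.$$

The sum is the support function of $Z$ at $MX$. Since $c+Q_\infty\xi\in Z$, its expectation is at least

$$\mathbb E\,(c+Q_\infty\xi)^TMX=v^Tc+\frac{Q_\infty}n\operatorname{tr}M.\qquad\square$$

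### Proof of Proposition 3

Fix $0<\varepsilon\le1/4$. Choose finitely many unit vectors $\theta_i\in\mathbb R^n$ whose convex hull contains the ball of radius $1-\varepsilon$ about $0$.

Suppose affine functions $g_i$ are nonnegative on $\{|y|\le r\}$ and satisfy $\varepsilon\sum_ig_i(y)\theta_i=y$. Then $r|\nabla g_i|\le g_i(0)$. Taking the trace of the derivative gives

$$nr\le\varepsilon\sum_i|\theta_i|\,g_i(0).\tag{11}$$

This inequality also holds for vectors $\theta_i$ of other lengths.

**(a)** Take $n=d-1$, $w_i=(1,\varepsilon\theta_i)$ and $c=\sum_iw_i-(\frac12,0)$. The forces $f_i=1-g_i$ produce $c-(\tau,y)$ exactly when

$$\sum_ig_i=\tfrac12+\tau,\qquad\varepsilon\sum_ig_i\theta_i=y.$$

There is a solution with $0\le g_i\le1$ whenever $|\tau|,|y|\le\varepsilon(1-\varepsilon)^2/2$. Thus $Q_\infty\ge\varepsilon(1-\varepsilon)^2/2$.

Suppose a spring fixture holds $c+rB$, with $0<r\le\varepsilon$. Under these loads $0\le g_i\le3/4$, so every force is positive and the positive part in (2) can be dropped. The loads fill a ball, so $\sum_i\kappa_iw_iw_i^T$ is invertible. Hence the forces are affine in the load. At $\tau=0$, inequality (11) gives $r\le\varepsilon/(2n)$. This also excludes all radii above $\varepsilon$. Therefore $Q_\infty\ge n(1-\varepsilon)^2Q_{\rm spr}$.

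For $d=3$, every wrench with nonzero force part belongs to a planar point contact.

**(b)** A spatial wrench with nonzero force belongs to a point contact exactly when its force and torque are orthogonal. Take $n=4$ and

$$w_i=(1,\varepsilon\theta_{i1},\varepsilon\theta_{i2};\ t_i,\varepsilon\theta_{i3},\varepsilon\theta_{i4}),\qquad t_i=-\varepsilon^2(\theta_{i1}\theta_{i3}+\theta_{i2}\theta_{i4}).$$

Add $w_0=(0,\varepsilon,0;1,0,0)$. All these wrenches satisfy the orthogonality condition. Let $c=\sum_{i\ge1}w_i+\frac12w_0-(\frac12,0,\dots,0)$.

Write $f_0=\frac12-g_0$ and $f_i=1-g_i$. For a load $c-x$, let $\tau=x_1$, $\sigma=x_4$ and $y=(x_2,x_3,x_5,x_6)$. With $e_1=(1,0,0,0)$ and $\theta_i'=\theta_i-t_ie_1$, the equilibrium equations are

$$\sum_{i\ge1}g_i=\tfrac12+\tau,\qquad\varepsilon\sum_{i\ge1}g_i\theta_i'=y-\varepsilon\sigma e_1,\qquad g_0=\sigma-\sum_{i\ge1}g_it_i.$$

If $|x|\le\varepsilon$ and $g_i\ge0$ for $i\ge1$, then $g_i\le3/4$ and $|g_0|<1/2$. All forces are then admissible and positive. Since $|\theta_i'-\theta_i|\le\varepsilon^2$, we get $Q_\infty\ge(1-O(\varepsilon))\varepsilon/2$. As in (a), spring forces are affine in the load. At $\tau=\sigma=0$, inequality (11) gives $Q_{\rm spr}\le(1+\varepsilon^2)\varepsilon/8$.

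**(c)** Add $w_0=(-1,0)$ to the wrenches of (a), and take $c=0$. Choosing $\sum_{i\ge1}f_i=1-\varepsilon$ and adjusting $f_0$ shows that $Q_\infty\ge\varepsilon(1-\varepsilon)^2$. Under the loads $(0,y)$, an affine rule has $\sum_{i\ge1}f_i=f_0\le1$. Applying (11) to the $f_i$ gives $Q_{\rm aff}\le\varepsilon/(d-1)$.

In each case, let $\varepsilon\to0$. $\square$

### Proof of Proposition 4

For $x\in T$, write $c\pm x=\sum_i\omega_i^\pm$ with $\omega_i^\pm\in W_i$. For any unit vector $e$,

$$\pi_i=\tfrac12(\omega_i^++\omega_i^-),\qquad A_i=\tfrac12(\omega_i^+-\omega_i^-)e^T$$

is a rule with matrix $xe^T$. The standard averaging over $x=Q_\infty e_j$ and $e=e_j$, for $j=1,\dots,d$, gives a rule with matrix $Q_\infty I/d$.

Now choose a rule $(\pi_i,A_i)$ maximizing $\det A$. The maximum is positive. Differentiating toward any other rule, with matrix $A'$, gives

$$\operatorname{tr}(A^{-1}A')\le d.\tag{12}$$

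Taking $A'=xe^T$ shows that $|A^{-1}x|\le d$ on $T$. Thus $T/d\subseteq AB$.

Replacing each $A_i$ by $A_iU_i$, with $U_i$ orthogonal, preserves (4). So (12) also gives

$$\sum_i\|A^{-1}A_i\|_*\le d=\sum_i\operatorname{tr}(A^{-1}A_i).$$

Each $A^{-1}A_i$ is therefore symmetric positive semidefinite, and so is $K_i=A_iA^T=A(A^{-1}A_i)A^T$. At $u=A^{-T}z$ we have $K_iu=A_iz$. This linear fixture holds $c+AB$. $\square$

### Proof of Proposition 5

**The design.** Let $P$ be the set of $p\in[0,(1+\lambda)/2]^k$ with $\sum_ip_iw_i=c$. Fix $g^0\in[0,\lambda]^k$ producing $c$. For $x\in T$, choose $g,g'\in[0,1]^k$ producing $c+x$ and $c-x$. Then

$$p'=\frac{g+g'}4+\frac{g^0}2\in P,\qquad p_i'\ge\frac{g_i}4,\qquad1-p_i'\ge\frac{1-g_i}4.\tag{13}$$

The same inequalities hold for $g'$, so $\gamma(p_i')\ge|g_i-g_i'|/4$. Taking $b_i=(g_i-g_i')e/4$ gives an allowed rule with matrix $xe^T/2$. Averaging as in the previous proof shows that the maximum determinant is positive.

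Let $(p_i,b_i)$ be a maximizer, with matrix $A$. Write $\gamma_i=\gamma(p_i)$ and $A^{-1}w_i=a_iv_i$, where $a_i>0$ and $|v_i|=1$. The allowed rules form a convex set, so (12) holds for them. It gives

$$G(q):=\sum_ia_i\gamma(q_i)\le d\qquad(q\in P).$$

On the other hand, $d=\sum_ia_iv_i^Tb_i\le G(p)$. Hence $b_i=\gamma_iv_i$, and

$$\sum_ia_i\gamma_i=d,\qquad\sum_ia_i\gamma_iv_iv_i^T=I.\tag{14}$$

Let $L=\{i:p_i<\frac12\}$ and $H=\{i:p_i>\frac12\}$. Fix $x\in T$, with $g$ and $p'$ as in (13). The one-sided derivative of $\gamma$ at $p_i$ toward $p_i'$ is $p_i'-\gamma_i$ on $L$, is $1-p_i'-\gamma_i$ on $H$, and is at least $-\gamma_i$ otherwise. Since $p$ maximizes $G$,

$$\sum_La_ip_i'+\sum_Ha_i(1-p_i')\le d.$$

By (13), it follows that

$$\sum_La_ig_i+\sum_Ha_i(1-g_i)\le4d.\tag{15}$$

**Work done by the springs.** Set $\kappa_i=(1-p_i)/a_i$. Write $u=A^{-T}z$ and $t_i=v_i^Tz$, so that $w_i^Tu=a_it_i$. Then

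$$f_i=(p_i+(1-p_i)t_i)^+,$$

which is at most 1 whenever $|z|\le1$.

Let $|z|=1$. For $i\notin L$, we have $(f_i-p_i)t_i=\gamma_it_i^2$. For $i\in L$ and $t_i\ge0$, this product is $(1-p_i)t_i^2$. For $i\in L$ and $t_i<0$, it is $|t_i|\min\{p_i,(1-p_i)|t_i|\}\ge p_it_i^2$. Using (14), we obtain

$$u^T(R(u)-c)\ge1+s^2,\qquad s:=\Big(\sum_La_i(1-2p_i)(t_i^+)^2\Big)^{1/2}.\tag{16}$$

**Work done by the disturbance.** Put $\delta_i=(|g_i-p_i|-\gamma_i)^+$ and $\mu=2\lambda/(1-\lambda)$. There are three cases.

- On $L$, we have $\delta_i=(g_i-2p_i)^+\le\min\{g_i,1-2p_i\}$. Also $(g_i-p_i)t_i\le\gamma_i|t_i|+\delta_it_i^+$.
- On $H$, we have $\delta_i=(2p_i-1-g_i)^+\le\min\{1-g_i,\mu\gamma_i\}$, because $2p_i-1\le\lambda$ and $\gamma_i\ge(1-\lambda)/2$. Also $(g_i-p_i)t_i\le(\gamma_i+\delta_i)|t_i|$.
- If $p_i=\frac12$, then $\delta_i=0$.

By (15), $\sum_ia_i\delta_i\le4d$. Cauchy–Schwarz and (14) now give

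$$\begin{aligned}u^Tx&=\sum_ia_i(g_i-p_i)t_i\\&\le\sum_ia_i\gamma_i|t_i|+\sqrt{4d}\,\Big(\sum_La_i\delta_i(t_i^+)^2+\sum_Ha_i\delta_it_i^2\Big)^{1/2}\\&\le\sqrt d\,\big(1+2\sqrt{s^2+\mu}\big).\end{aligned}$$

Since $\varphi(1+s^2)-(1+2s)=\varphi(s-1/\varphi)^2\ge0$, we conclude that

$$u^Tx\le\sqrt d\,(\varphi+2\sqrt\mu)(1+s^2)=C(1+s^2).\tag{17}$$

**Equilibrium.** Let $\ell=c+x/C$. By (16) and (17), $u^T(R(u)-\ell)\ge0$ whenever $|z|=1$. Minimize $\Phi(u)-\ell^Tu$ over $|z|\le1$. At a minimizer,

$$A^{-1}(R(u)-\ell)=-\nu z,$$

where $\nu\ge0$, and $\nu=0$ unless $|z|=1$. If $|z|=1$, taking the inner product with $z$ gives $\nu\le0$. Thus $R(u)=\ell$ in either case, and all forces are at most 1. $\square$

### Proof of Proposition 6

We may assume $r>0$. Contacts of zero stiffness supply constant forces, so all index sets below contain only contacts with $\kappa_i>0$. For such a set $J$ and $i\in J$, put

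$$K_J=\sum_{j\in J}\kappa_jw_jw_j^T,\qquad\sigma_i(J)=\kappa_i\max_y\,(2w_i^Ty-y^TK_Jy).$$

Then $\sigma_i(J)=\kappa_iw_i^Ty$ for any solution of $K_Jy=w_i$. This number is nonnegative and can only decrease when $J$ grows. If $K_J$ is invertible, then

$$\sum_{i\in J}\sigma_i(J)=\operatorname{tr}(K_J^{-1}K_J)=d.\tag{18}$$

Let $F_i(x)$ be the force under the load $c+x$. The forces in (2) are affine in $u$ on each of finitely many closed polyhedra. The images of these polyhedra under $R$ are again closed polyhedra. So any segment of held loads splits into finitely many pieces, on each of which $u$ can be chosen affine and the forces are affine.

In the interior of a piece, the set $J$ of contacts with positive force is constant, and $K_J\dot u=\dot x$. If $\dot x=w_i/\|w_i\|$ and $i\in J$, then

$$\dot F_i=\sigma_i(J)/\|w_i\|\ge0.\tag{19}$$

Define $\rho_i=\inf\{\|x\|:\|x\|\le r,\ F_i(x)>0\}$, with $\inf\emptyset=\infty$, and let $S(\rho)=\{i:\rho_i\le\rho\}$. For $0<\rho\le r$, only forces in $S(\rho)$ vary on the ball of radius $\rho$. Their wrenches must therefore span $\mathbb R^d$, and (18) applies to $S(\rho)$.

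Take $i$ with $\rho_i<r$, and $x_0$ with $\|x_0\|<r$ and $F_i(x_0)>0$. Follow the path

$$x(\rho)=x_0+(\rho-\|x_0\|)\,w_i/\|w_i\|,\qquad\|x_0\|\le\rho\le r.$$

By (19), $F_i$ stays positive. Since $\|x(\rho)\|\le\rho$, the set $J$ lies in $S(\rho)$. Integrating (19) gives

$$\int_{\|x_0\|}^r\sigma_i(S(\rho))\,d\rho\le(1-F_i(x_0))\,\|w_i\|.$$

If $f_i^0>0$, take $x_0=0$. Otherwise let $\|x_0\|$ tend to $\rho_i$. In both cases,

$$\int_{\rho_i}^r\sigma_i(S(\rho))\,d\rho\le(1-f_i^0)\,\|w_i\|.$$

By (18), the left sides sum to $dr$. $\square$

### Proof of Proposition 7

The upper bounds follow from Propositions 4 and 5, because

$$\varphi\sqrt{1-\lambda}+\sqrt{8\lambda}\le\sqrt{\varphi^2+8}<4.$$

For the lower bounds we use Szarek's form of the Khinchin inequality [17]: if $\theta$ is uniform on $\{\pm1\}^l$, then $\mathbb E|\theta^Ty|\ge|y|/\sqrt2$ for all $y\in\mathbb R^l$.

**No dead load.** Take the wrenches $2^{-d}\theta$, for $\theta\in\{\pm1\}^d$, and $c=0$. The support function of $Z$ is $\frac12\mathbb E|\theta^Ty|$, so $Q_\infty\ge1/\sqrt8$. Proposition 6 gives $Q_{\rm spr}\le1/\sqrt d$. The loss is thus at least $\sqrt{d/8}$. This also proves (9) for $\lambda<1/2$.

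**Heavy dead load.** For $\lambda\ge1/2$, put

$$m=\min\left\{d-1,\left\lfloor\frac1{2(1-\lambda)}\right\rfloor\right\}\ \ge\ \frac14\min\left\{d,\frac1{1-\lambda}\right\}.$$

Split the last $d-1$ coordinates into $m$ nonempty blocks of sizes $l_j\le2d/m$. For each block $j$ and each sign vector $\theta$ on that block, extended by zeros, take the wrench $2^{-l_j}(1,\theta)$. These wrenches sum to $(m,0)$, so $Z=(m,0)-Z$.

Let $c=(m-\frac12,0)$. Then $c\in(1-\frac1{2m})Z\subseteq\lambda Z$, and $x\in T$ exactly when $(\frac12,0)\pm x\in Z$. In particular $(\frac12,0)\in T$.

Let $y$ be supported on one block, with $|y|\le1/\sqrt8$. The preceding example gives a function $g$ with values in $[0,1]$ and $\mathbb E\,g(\theta)\theta=y$. Replacing $g(\theta)$ by $(g(\theta)+1-g(-\theta))/2$ keeps $y$ and makes the mean of $g$ equal to $\frac12$. Hence $(\frac12,y)\in Z$. The same holds for $-y$, so $(0,y)\in T$.

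It follows that $c$ is interior to $Z$. In the norm whose unit ball is $T$,

$$\|(1,\theta)\|\le2+\sqrt{8l_j}\le5\sqrt{2d/m}.$$

Suppose a fixture holds $c+T/C$. The first coordinate of equilibrium under $c$ gives $\sum_i(1-f_i^0)(w_i)_1=\frac12$. Proposition 6 then yields $d/C\le\frac52\sqrt{2d/m}$. Therefore

$$C\ge\frac{\sqrt{dm}}4\ge\frac18\min\left\{d,\sqrt{\frac d{1-\lambda}}\right\}.\qquad\square$$
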